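\documentclass[a4paper,12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\|\,#2\right)}
\newcommand{\Pa}{{\mathcal P}}
\newcommand{\Ps}{{\mathcal P_*}}
\newcommand{\Ph}{{\hat{\mathcal P}}}
\newcommand{\Sdk}{\mathrm{Set}_d^k}
\newcommand{\Pdk}{\mathrm{Part}_d^k}
\newcommand{\E}{\mathbb E}
\newcommand{\Ex}{\mathcal E}
\newcommand{\G}{\mathbb G}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Minimax Kullback-Leibler rates for ISDE at every level of bias, with or without a lower bound on the density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ISDE estimates a density on $[0,1]^d$ by a product of marginal estimators over a learned partition of the features into blocks of size at most $k$. Pujol bounded its excess Kullback-Leibler loss per feature by $n^{-\beta/(2\beta+k)}+n^{-1/2}$, up to logarithms, for marginals of smoothness $\beta\le2$ that are bounded below and flat at the boundary. With a new marginal estimator, we square the first term for every $\beta>0$, with no boundary condition. We also remove the lower bound, in which case this term is $n^{-\beta/(\beta+k)}$. In both cases we find the exact cost of choosing the partition as a function of the bias of the model, and we prove matching lower bounds for all estimators that output an independence structure. For marginals bounded below, this cost involves the power $(2\beta+k)/(2\beta+2k)$ of the bias. Finally, a polynomial-time local search can replace the integer program of ISDE, at the price of a constant factor on the bias.
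\end{abstract}

\section{NOTATIONS}

Let $2\le k\le d$ be integers, let $f$ be a density on $[0,1]^d$, and write $P\zeta=\int\zeta f$. The nonempty sets of at most $k$ features form $\Sdk$, which has at most $d^k$ elements. The partitions of $\{1,\dots,d\}$ into such sets form $\Pdk$. The marginal of $f$ on $S$ is $f_S$, with $f_\emptyset=1$, and $f_\Pa=\prod_{S\in\Pa}f_S$. We observe $2n\ge4$ independent draws from $f$, split into $W_1,\dots,W_n$ and $Z_1,\dots,Z_n$. Their empirical measures are $P_n'$ and $P_n$ respectively.

For nonnegative functions $p,q$, set
\[
H^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \Delta(p,q)=\int\frac{(p-q)^2}{p+q}.
\]
The map $\Delta$ is convex, $H^2\le\Delta\le2H^2$, and $H^2\le\mathrm{KL}$ for densities. Comparing integrands gives the classical bound (see \cite{BM})
\begin{equation}\label{eq:KLH}
\int\Big(p\log\frac pq-p+q\Big)\le C\log(e+R)\,\Delta(p,q)\qquad\text{if }p\le Rq.
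\end{equation}

The letters $c,C$ denote positive constants that may change between occurrences. Like the constants implicit in $\asymp$, they depend only on $k$ and on the parameters $\beta,L,a,s_0$ introduced below. Given a confidence parameter $t\ge1$, we put
\[
\tau=\frac{\log d+t}{n}.
\]

\section{INTRODUCTION}

Independence Structure Density Estimation (ISDE) was proposed by Pujol in \cite{P1} and analysed in \cite{P2}. Here we determine how accurate it can be made. We first recall the problem and the known results, then describe the algorithm and our contribution.

\subsection{Independence structure under Kullback-Leibler loss}

\paragraph{H\"older balls} Let $\beta>0$ and $s=\lceil\beta\rceil-1$. A function on a cube lies in $\mathcal H(\beta,L)$ when its derivatives of orders $0$ to $s$ are bounded by $L$, and those of order $s$ are $(\beta-s)$-H\"older with constant $L$. For smooth densities that factorize over a partition in $\Pdk$, Lepski \cite{Lep} and Rebelles \cite{Reb} showed that the $L_p$ rates are those of dimension $k$.

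\paragraph{Excess risk} We do not assume that $f$ factorizes. Let $\Ps$ maximize $P\log f_\Pa$ over $\Pdk$. These numbers are finite because our marginals will be bounded. The \emph{bias} is $\KL f{f_\Ps}$, and the \emph{excess loss} of a density $p$ is
\[
\Ex(p)=P\log(f_\Ps/p).
\]
It equals $\KL fp-\KL f{f_\Ps}$ whenever the bias is finite. An estimator is \emph{structured} if it outputs a partition in $\Pdk$ and a product of densities over its blocks.

\paragraph{The known bound} The main theorem of \cite{P2} concerns marginals that are bounded below, have smoothness $\beta\le2$, and have partial derivatives vanishing at the boundary. For subsamples of equal size and mirror-image kernel estimators, it bounds the excess loss of ISDE, with probability at least $(1-1/n)^2$, by
\begin{equation}\label{eq:old}
Cd\sqrt{\log(dn)}\,\big(n^{-\beta/(2\beta+k)}+n^{-1/2}\big).
\end{equation}

\paragraph{Neighbouring results} Liu et al.\ \cite{Liu} obtained bounds of a similar type for forests. For a single H\"older density bounded below, the Kullback-Leibler rate $n^{-2\beta/(2\beta+k)}$ is classical \cite{YB}. For trees on a finite alphabet, Bhattacharyya et al.\ \cite{BGPV} showed that choosing the structure costs about $d/n$ in a correct model and $d/\sqrt n$ in the worst case, up to logarithms; see also \cite{DP}. The progressive mixture rule \cite{Cat,Yang}, applied to the at most $d^d$ products that ISDE compares, comes within $d\log d/n$ of the best one in expectation, whatever the bias. It is a mixture of exponentially many products and returns no partition. Our lower bounds show that structured estimators cannot match it in general.

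\subsection{ISDE}

The algorithm accepts any method for estimating the marginals. Ours has a resolution parameter $J$, which we tune on the hold-out sample.
\begin{enumerate}
\item From $W$, build $\hat f_{S,J}$ for every $S\in\Sdk$ and every integer $J\ge1$ with $J^{|S|}\le n$, as in Section~\ref{sec:marg}.
\item For each $S$, let $\hat f_S$ maximize $P_n\log\hat f_{S,J}$ over $J$, and call the maximum $\ell_n(S)$.
\item Let $\Ph$ maximize $\sum_{S\in\Pa}\ell_n(S)$ over $\Pdk$, and return $\hat f_\Ph=\prod_{S\in\Ph}\hat f_S$.
\end{enumerate}

\subsection{Goal of this work}

Let $b\in[0,1]$ bound the bias per feature, the value $b=1$ standing for no constraint. Define
\begin{equation}
\alpha=\frac{2\beta+k}{2\beta+2k}\in\Big(\frac12,1\Big),\qquad \Phi(b)=\Big(\frac b{\log(e/b)}\Big)^{\alpha}.
\end{equation}
Expressions in $b$ are extended by continuity at $0$. We prove that, for every $\beta>0$, the minimax excess risk of structured estimators has order
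\begin{equation}\label{eq:rate1}
d\left(n^{-\frac{2\beta}{2\beta+k}}+\frac{\log d}n+\sqrt{\frac bn}+\Phi(b)\sqrt{\frac{\log d}n}\right)
\end{equation}
when the marginals are bounded below, and order
\begin{equation}\label{eq:rate2}
d\left(n^{-\frac{\beta}{\beta+k}}+\sqrt{\frac{b\log(e/b)\log d}n}\right)
\end{equation}
when they may vanish. Theorem~\ref{thm:minimax} gives the ranges of $d$. ISDE attains both rates without knowing $\beta$ or $b$.

The most delicate term is the last one in \eqref{eq:rate1}. A variance bound followed by a union bound only gives $\sqrt{b\log d/n}$. We improve on this with an entropy inequality (Proposition~\ref{prop:key}), which says that a density with small bias cannot offer many competing strong interactions to each feature.

\subsection{Organization of the paper}

Section~\ref{sec:dec} decomposes the excess loss of a partition. Section~\ref{sec:cond} gives the assumptions and the property required of the marginal estimators, which is established in Section~\ref{sec:marg}. Section~\ref{sec:sel} controls the choice of the partition, and Section~\ref{sec:low} contains the lower bounds. The theorems are assembled in Section~\ref{sec:thm}.

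\section{KULLBACK-LEIBLER RISK DECOMPOSITION}\label{sec:dec}

For any partition $\Pa$ and densities $p_S$ on its blocks,
\begin{equation}\label{eq:proj}
\Ex\Big(\prod_{S\in\Pa}p_S\Big)=\Ex(f_\Pa)+\sum_{S\in\Pa}\KL{f_S}{p_S},\qquad \Ex(f_\Pa)\ge0.
\end{equation}
In particular, the bias is at most the divergence from $f$ to any such product.

Write $g=f_\Ps$ and let $T$ range over the blocks of $\Ps$, so that $g_S=\prod_Tf_{S\cap T}$. We call \emph{dependence score} a function $\log(f_S/\prod_{U\in\pi}f_U)$, where $S\in\Sdk$ and $\pi$ is a partition of $S$. Its mean under $P$ is a divergence, hence nonnegative. Two examples are
\[
u_S=\log\frac{f_S}{g_S},\qquad v_{T,\Pa}=\log\frac{f_T}{\prod_{S\in\Pa}f_{S\cap T}}.
\]
Comparing two structures through nonnegative information quantities is also the starting point of \cite{BGPV}.

\begin{lem}[Decomposition]\label{lem:dec}
For every $\Pa\in\Pdk$, we have $P$-almost surely
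\[
\log\frac{f_\Ps}{f_\Pa}=\sum_Tv_{T,\Pa}-\sum_{S\in\Pa}u_S.
\]
Moreover, $\sum_{S\in\Pa}Pu_S\le k\,\KL fg$.
\end{lem}

\begin{proof}
The identity holds because both sums have the same total denominator $\prod_{S,T}f_{S\cap T}$. The inequality is a case of Shearer's lemma. Enumerate the blocks as $T_1,T_2,\dots$, let $X\sim f$, and let $I_j$ be the mutual information between $X_{T_j}$ and $(X_{T_i})_{i<j}$. The chain rule gives $\KL fg=\sum_jI_j$. Together with data processing, it also gives $Pu_S\le\sum_{j:\,S\cap T_j\ne\emptyset}I_j$. Each $T_j$ meets at most $k$ members of $\Pa$.
\end{proof}

\section{CONDITIONS AND OBJECTIVE}\label{sec:cond}

\subsection{Regularity conditions}

For $a\in[0,1)$ and $b\in[0,1]$, let $\mathcal F(a,b)$ be the set of densities $f$ such that
\[
f_S\in\mathcal H(\beta,L)\ \text{ and }\ f_S\ge a\ \text{ for all }S\in\Sdk,\qquad \min\Big\{1,\frac{\KL f{f_\Ps}}d\Big\}\le b.
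\]
The choice $a=0$ is allowed. The densities of \cite{P2} belong to $\mathcal F(a,1)$ for some $a>0$. Until the end of Section~\ref{sec:sel}, we assume $f\in\mathcal F(a,b)$. For $\delta\in(0,1]$, put
\[
r_n=\begin{cases}n^{-2\beta/(2\beta+k)}&\text{if }a>0,\\ n^{-\beta/(\beta+k)}&\text{if }a=0,\end{cases}
\qquad
\kappa(\delta)=\begin{cases}1&\text{if }a>0,\\ \log(e/\delta)&\text{if }a=0.\end{cases}
\]

\begin{lem}[Exponential moments]\label{lem:mgf}
\leavevmode
\begin{enumerate}
\item Let $p$ be a density such that $\xi=\log(f_S/p)\le\Theta$, with $\Theta\ge1$. For $|\lambda|\le1/\Theta$, we have $\log Pe^{\lambda(\xi-P\xi)}\le3\Theta\lambda^2P\xi$.
\item There is a constant $C_1$ such that every dependence score $\xi$ satisfies $P\xi\le C_1$ and, for $\delta\in(0,1]$ and $|\lambda|\le1/(2C_1\kappa(\delta))$,
\[
\log Pe^{\lambda(\xi-P\xi)}\le C_1\kappa(\delta)\lambda^2(P\xi+\delta).
\]
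\end{enumerate}
\end{lem}

\begin{proof}
Let $G(x)=e^x-1-x$. In both cases, $\log Pe^{\lambda(\xi-P\xi)}\le PG(\lambda\xi)$ and $PG(-\xi)\le P\xi$. For $|\lambda|\le1/\Theta$ and $x\le\Theta$, we have
\begin{equation}\label{eq:G}
G(\lambda x)\le3\Theta\lambda^2G(-x).
\end{equation}
For $x\le0$, this follows from the power series. For $0\le x\le\Theta$, it follows from $G(\lambda x)\le\lambda^2x^2$ and $G(-x)\ge x^2/(2+x)$. This proves 1. It also proves 2 when $a>0$, since then $\xi\le\log(L/a^k)$.

Let $a=0$. If $\xi>x\ge0$, one of the factors $f_U$ is below $Le^{-x/k}$. Since $P(f_U<y)\le y$, we get $P(\xi>x)\le kLe^{-x/k}$, and so $P\xi\le C$. Use \eqref{eq:G} on $\{\xi\le\Theta\}$, with $\Theta=4k\log(e/\delta)$. The complement contributes at most
\[
C\lambda^2P\big(e^{\xi/(2k)}\one_{\xi>\Theta}\big)\le C\lambda^2e^{-\Theta/(2k)}\le C\lambda^2\delta.\qedhere
\]
\end{proof}

Using Lemma~\ref{lem:dec} if $b<1$ and Lemma~\ref{lem:mgf} if $b=1$, we obtain
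\begin{equation}\label{eq:I}
\sum_{S\in\Pa}Pu_S\le Cdb\qquad\text{for all }\Pa\in\Pdk.
\end{equation}

\begin{lem}[Interpolation]\label{lem:interp}
Let $U\in\Sdk$, let $w\in\mathcal H(\beta,C)$ on $[0,1]^U$, and let $A\subseteq U$ with $|A|\le j\le k$. Then
\[
\sup_{x_A}\|w(x_A,\cdot)\|_2\le C\|w\|_2^{2\beta/(2\beta+j)},
\]
where the left side is $\|w\|_\infty$ if $A=U$.
\end{lem}

\begin{proof}
Fix the other coordinates $x'$ and a cube of side $h\le1$ in $[0,1]^A$ containing $x_A$. On this cube, $w(\cdot,x')$ is within $Ch^\beta$ of a Taylor polynomial. Equivalence of norms on polynomials gives
$|w(x_A,x')|\le C(h^{-j/2}\|w(\cdot,x')\|_2+h^\beta)$.
Take the $L_2$ norm in $x'$ and choose $h=\min\{1,\|w\|_2^{2/(2\beta+j)}\}$.
\end{proof}

\subsection{Objective}

The analysis in \cite{P2} rests on a uniform control in supremum norm. We replace it by
\begin{equation}\tag{UC}\label{UC}
\KL{f_S}{\hat f_S}\le\varepsilon\quad\text{and}\quad|\ell_n(S)-P_n\log f_S|\le\varepsilon\qquad\text{for all }S\in\Sdk.
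\end{equation}

\begin{prop}[Reduction to the selection term]\label{prop:red}
Under \eqref{UC}, we have $\Ex(\hat f_\Pa)\le\Ex(f_\Pa)+d\varepsilon$ for all $\Pa\in\Pdk$, and
\[
\Ex(f_\Ph)\le2d\varepsilon+(P-P_n)\sum_Tv_{T,\Ph}+(P_n-P)\sum_{S\in\Ph}u_S.
\]
\end{prop}

\begin{proof}
The first claim follows from \eqref{eq:proj}. The optimality of $\Ph$ gives $P_n\log(f_\Ps/f_\Ph)\le2d\varepsilon$, and Lemma~\ref{lem:dec} yields the second.
\end{proof}

\section{DENSITY ESTIMATION FOR THE MARGINALS}\label{sec:marg}

\subsection{For a fixed $S$}

\subsubsection{The estimator}

Fix an integer $s_0\ge\lceil\beta\rceil-1$ and a floor $\eta$. One may always take $\eta=1/n$, and one may take $\eta=a$ if $a>0$. Set $\Lambda=\log(e/\eta)$.

Cut $[0,1]^S$ into $K=J^{|S|}\le n$ cubes $Q$ of side $1/J$. Let $\mathcal C_Q$ be the cone of polynomials of degree at most $s_0$ that are nonnegative on $Q$. Let $m\le C$ be its dimension, and write $\Delta_Q$ for $\Delta$ computed on $Q$. The criterion
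\begin{equation}\label{eq:lik}
p\mapsto P_n'(\one_Q\log p)-\int_Qp
\end{equation}
is concave and upper semicontinuous on $\mathcal C_Q$, and tends to $-\infty$ at infinity. Let $\hat p_Q$ be its maximizer of least $L_2$ norm. Optimality under scaling gives $\int_Q\hat p_Q=P_n'(Q)$. For $x\in Q$, define
\[
\bar p(x)=\sup\big\{p(x):p\in\mathcal C_Q,\ \Delta_Q(p,\hat p_Q)\le1/n\big\},
\]
and put
\[
p^+=\max\{\bar p,\eta\},\qquad \hat f_{S,J}=p^+\Big/\int p^+.
\]
Compton et al.\ \cite{CLMQZ} pass from Hellinger to Kullback-Leibler loss for mixtures by dominating a convex Hellinger ball. The envelope $\bar p$ applies the same principle in each cell.

We use barycentric spanners \cite{AK}. For $q\in\mathcal C_Q$, the ball $B=\{p\in\mathcal C_Q:\Delta_Q(p,q)\le\rho\}$ is compact. There are $p_1,\dots,p_m\in B$ such that every $p\in B$ can be written
\begin{equation}\label{eq:span}
p-q=\sum_{j=1}^m\lambda_j(p_j-q),\qquad|\lambda_j|\le1.
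\end{equation}
Indeed, choose in $B-q$ a basis of its span with maximal absolute determinant and apply Cramer's rule, padding with $p_j=q$ if needed.

\begin{lem}[Envelope]\label{lem:env}
For every cell $Q$, we have $\Delta_Q(\bar p,\hat p_Q)\le m^3/n$, and every $q\in\mathcal C_Q$ satisfies $q\le\max\{1,n\Delta_Q(q,\hat p_Q)\}\,\bar p$ on $Q$. Moreover, $c\eta\le\hat f_{S,J}\le Cn$.
\end{lem}

\begin{proof}
By \eqref{eq:span}, $0\le\bar p-\hat p_Q\le m\max_j|p_j-\hat p_Q|$. The function $y\mapsto y^2/(2\hat p_Q+y)$ increases on $[0,\infty)$, so
\[
\frac{(\bar p-\hat p_Q)^2}{\bar p+\hat p_Q}\le m^2\sum_j\frac{(p_j-\hat p_Q)^2}{2\hat p_Q+|p_j-\hat p_Q|}\le m^2\sum_j\frac{(p_j-\hat p_Q)^2}{p_j+\hat p_Q}.
\]
Integration gives the first claim. Let $y=\max\{1,n\Delta_Q(q,\hat p_Q)\}$. By convexity, $\hat p_Q+(q-\hat p_Q)/y$ lies in the ball defining $\bar p$, whence $\bar p\ge q/y$.

Next, $1\le\int p^+\le\eta+2+2m^3K/n\le C$. Finally, a polynomial in the ball has integral at most $3$ on $Q$, so it is bounded by $CK\le Cn$ there.
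\end{proof}

\subsubsection{Bias upper bound}

Take $J=J_S$, where $J_S=\lfloor n^{1/(2\beta+|S|)}\rfloor$ if $a>0$ and $J_S=\lfloor n^{1/(\beta+|S|)}\rfloor$ if $a=0$. Then $K/n\le r_n$. Adding $CJ^{-\beta}$ to a Taylor polynomial of $f_S$ gives $q_Q\in\mathcal C_Q$, positive on the closed cell, with $f_S\le q_Q\le f_S+CJ^{-\beta}$. The ratio $(q_Q-f_S)^2/q_Q$ is always at most $CJ^{-\beta}$, and it is at most $CJ^{-2\beta}$ if $a>0$. In both cases,
\begin{equation}\label{eq:chi}
\int_Q\frac{(q_Q-f_S)^2}{q_Q}\le\frac Cn.
\end{equation}

\subsubsection{Variance upper bound}

\begin{lem}[Joint tails]\label{lem:tail}
Let $Y_Q=n\Delta_Q(\hat p_Q,q_Q)$. There are constants $c_2,C_2$ such that, for every set $\mathcal Q$ of cells and all integers $y_Q\ge0$,
\[
\mathbb P(Y_Q\ge y_Q\text{ for all }Q\in\mathcal Q)\le\prod_{Q\in\mathcal Q}C_2e^{-c_2y_Q}.
\]
\end{lem}

\begin{proof}
Fix $Q$ and $y\ge1$, and write $q=q_Q$ and $\rho=y/n$. For a function $\zeta$ on $Q$, extended by zero, put $\G\zeta=P_n'\zeta-\int_Q\zeta q$. Note that $|\zeta|\le\zeta'$ implies $|\G\zeta|\le|\G\zeta'|+2\int\zeta'q$.

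\emph{A basic inequality.} We use the midpoint argument for convex models \cite{vdG}. If $Y_Q\ge y$, some $p$ on the segment from $q$ to $\hat p_Q$ has $\Delta_Q(p,q)=\rho$. Put
\[
z=\frac{p-q}q\ge-1,\qquad\omega(z)=\frac{z^2}{2+z},\qquad\psi=z-\omega(z)=\frac{2(p-q)}{p+q}\in[-2,2].
\]
The criterion \eqref{eq:lik} is nondecreasing along the segment. Differentiating it at $(p+q)/2$ gives $P_n'\psi\ge\int zq$. Since $\int\omega(z)q=\rho$, this reads $\G\psi\ge\rho$.

\emph{Reduction to finitely many functions.} Apply \eqref{eq:span} to the deterministic ball of radius $\rho$ around $q$. Then $z=\sum_j\lambda_jz_j$, where $z_j=(p_j-q)/q$ and $\int\omega(z_j)q\le\rho$. Let
\[
A=\{x\in Q:\max_jz_j(x)\le32m\},\qquad F=\Big(\sum_j|z_j|\Big)^2\one_A.
\]
Since $\omega(x)\ge16m$ for $x>32m$, and $x^2\le34m\,\omega(x)$ for $-1\le x\le32m$,
\begin{equation}\label{eq:mom}
\int_{Q\setminus A}q\le\frac\rho{16},\qquad\int Fq\le34m^3\rho,\qquad F\le C.
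\end{equation}
Set $\delta=1/(816m^3)$. Choose at most $C$ elements of the ball whose coefficient vectors form a $\delta$-net, in supremum norm, of those of the whole ball. Let $z'$ correspond to the net point for $z$. As $|\omega'(x)|\le3|x|$ for $x\ge-1$, we have $|\omega(z)-\omega(z')|\one_A\le3\delta F$. Splitting $\psi$ over $Q\setminus A$ and $A$ gives
\[
\rho\le\G\psi\le2|\G\one_{Q\setminus A}|+\frac\rho4+\sum_j|\G(z_j\one_A)|+|\G(\omega(z')\one_A)|+3\delta|\G F|+\frac\rho4.
\]
Thus $\G\zeta\ge c\rho$ for some $\zeta$ in a deterministic list of at most $C$ functions, signs included. By \eqref{eq:mom}, all of them satisfy $|\zeta|\le C$ and $P\zeta^2\le\int\zeta^2q\le C\rho$. By \eqref{eq:chi} and Cauchy-Schwarz, $|\int\zeta(q-f_S)|\le C\rho/\sqrt y$. So $(P_n'-P)\zeta\ge cy/n$ as soon as $y$ exceeds a constant $y_0$.

\emph{Several cells.} Cells with $y_Q\le y_0$ can be ignored after enlarging $C_2$. For each other cell, choose a function $\zeta_Q$ in its list. The supports are disjoint, so $\zeta=\sum_Q\zeta_Q$ satisfies $|\zeta|\le C$ and $P\zeta^2\le C\sum_Qy_Q/n$. By Bernstein's inequality, $(P_n'-P)\zeta\ge c\sum_Qy_Q/n$ has probability at most $\exp(-c_2\sum_Qy_Q)$. A union bound over the choices ends the proof.
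\end{proof}

\subsubsection{Conclusion}

\begin{prop}[Convergence]\label{prop:marg}
For $x>0$, with probability at least $1-e^{-x}$,
\[
\KL{f_S}{\hat f_{S,J_S}}\le C\Big(r_n+\frac{\Lambda x}n\Big).
\]
\end{prop}

\begin{proof}
By \eqref{eq:chi}, Lemma~\ref{lem:env} and the triangle inequality for $H$, we have $\Delta_Q(f_S,\bar p)\le C(1+Y_Q)/n$. The same bound holds for $p^+$. Indeed, raising $\bar p$ to $\eta$ decreases the integrand where $f_S\ge\eta$. Where $f_S<\eta$, we must have $\eta=1/n$, and the new integrand is at most $1/n$.

Lemma~\ref{lem:env} and $f_S\le q_Q$ give $f_S/p^+\le\min\{1+Y_Q,L/\eta\}$ on $Q$. Let $\Gamma(y)=(2+y)\min\{\log(4+y),\Lambda\}$. From $\log\int p^+\le\int p^+-1$ and \eqref{eq:KLH},
\[
\KL{f_S}{\hat f_{S,J_S}}\le\frac Cn\sum_Q\Gamma(\lfloor Y_Q\rfloor).
\]
Take $\lambda=c_2/(2\Lambda)$, so that $\lambda\Gamma(y)\le c_2(1+y/2)$. As $e^z\le1+ze^z$,
\[
e^{\lambda\Gamma(\lfloor Y_Q\rfloor)}\le1+C\lambda\sum_{y\ge0}(2+y)\log(4+y)\,e^{c_2y/2}\,\one_{Y_Q\ge y}.
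\]
Multiply over $Q$, expand, and apply Lemma~\ref{lem:tail} to each term. This gives
\[
\E\exp\Big(\lambda\sum_Q\Gamma(\lfloor Y_Q\rfloor)\Big)\le(1+C\lambda)^K.
\]
By Markov's inequality, the sum is at most $CK+x/\lambda$ with the stated probability.
\end{proof}

\subsection{Uniformity over $\Sdk$}

\begin{prop}[Uniform control]\label{prop:UC}
With probability at least $1-3e^{-t}$, \eqref{UC} holds with $\varepsilon=C(r_n+\Lambda\tau)$.
\end{prop}

\begin{proof}
Let $\xi_{S,J}=\log(f_S/\hat f_{S,J})$, which is at most $C\Lambda$. Condition on $W$. Lemma~\ref{lem:mgf}, Chernoff's bound and a union bound give, with probability at least $1-2e^{-t}$ and for all $S,J$,
\[
|(P_n-P)\xi_{S,J}|\le\tfrac12P\xi_{S,J}+\varepsilon',\qquad\varepsilon'=C\Lambda\frac{t+\log(nd^k)}n\le C(r_n+\Lambda\tau).
\]
The resolution $\hat J$ selected for $S$ then satisfies
\[
\tfrac12P\xi_{S,\hat J}-\varepsilon'\le P_n\xi_{S,\hat J}\le P_n\xi_{S,J_S}\le\tfrac32P\xi_{S,J_S}+\varepsilon'.
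\]
Apply Proposition~\ref{prop:marg} to every $S$ with $x=t+k\log d$.
\end{proof}

\section{THE SELECTION TERM}\label{sec:sel}

In this section $b>0$ and $\kappa=\kappa(b)$.

\subsection{A first bound}

\begin{prop}[Selection, general case]\label{prop:sel}
With probability at least $1-2e^{-t}$, for all $\Pa\in\Pdk$,
\begin{align}
(P-P_n)\sum_Tv_{T,\Pa}&\le\frac12\Ex(f_\Pa)+Cd\Big(\sqrt{\frac{\kappa bt}n}+\frac{\kappa t}n\Big),\label{eq:v}\\
(P_n-P)\sum_{S\in\Pa}u_S&\le Cd\big(\sqrt{\kappa b\tau}+\kappa\tau\big).\label{eq:u}
\end{align}
\end{prop}

\begin{proof}
Let $0<\lambda\le1/(2C_1\kappa)$ and
\[
\zeta_T=\max_\Pa\big\{(P-P_n)v_{T,\Pa}-C_1\kappa\lambda(Pv_{T,\Pa}+b)\big\}.
\]
For fixed $T$ there are at most $k^k$ distinct functions $v_{T,\Pa}$. Lemma~\ref{lem:mgf} therefore gives $\E e^{n\lambda\zeta_T}\le k^k$. By convexity, the average of the $\zeta_T$ obeys the same bound. Hence $\sum_T\zeta_T\le Cdt/(n\lambda)$ with probability at least $1-e^{-t}$.

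By Lemma~\ref{lem:dec} and \eqref{eq:I}, $\sum_TPv_{T,\Pa}\le\Ex(f_\Pa)+Cdb$. So the left side of \eqref{eq:v} is at most $\frac12\Ex(f_\Pa)+Cd(\kappa\lambda b+t/(n\lambda))$. Choose $\lambda=\min\{1/(2C_1\kappa),\sqrt{t/(n\kappa b)}\}$.

Similarly, with probability at least $1-e^{-t}$, every $S\in\Sdk$ satisfies $(P_n-P)u_S\le C_1\kappa\lambda(Pu_S+b)+k\tau/\lambda$. Take $\lambda=\min\{1/(2C_1\kappa),\sqrt{\tau/(\kappa b)}\}$, sum over $\Pa$ and use \eqref{eq:I}.
\end{proof}

This suffices when $a=0$ or $b>1/2$. In the rest of the section we assume $a>0$ and $b\le1/2$, and we improve \eqref{eq:u}.

\subsection{An entropy inequality for interactions}

The \emph{pieces} of $U\in\Sdk$ are the nonempty sets $U\cap T$, and $\#U$ is their number. We say that $U$ is \emph{crossing} if $\#U\ge2$. Write $U'\sqsubseteq U$ if $U'$ is a union, possibly empty, of pieces of $U$. Let $R_U=f_U/g_U$ and, for crossing $U$,
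\[
w_U=\sum_{U'\sqsubseteq U}(-1)^{\#U-\#U'}R_{U'},\qquad\sigma_U=\|w_U\|_{L_2(g)}.
\]
M\"obius inversion gives the Hoeffding decomposition
\begin{equation}\label{eq:hoef}
R_S=1+\sum_{U\sqsubseteq S,\ U\text{ crossing}}w_U.
\end{equation}
Integrating $R_{U'}$ in $x_T$ against $f_T$ gives $R_{U'\setminus T}$. Hence $w_U$ is centred under $g$ in each block that it meets. It follows that $w_U$ and $w_{U'}$ are orthogonal in $L_2(g)$ unless they meet the same blocks, and that
\begin{equation}\label{eq:mean}
Pw_U=\E_g[R_Uw_U]=\sigma_U^2.
\end{equation}
As $a>0$, the functions $R_U$ and $w_U$ belong to $\mathcal H(\beta,C)$. Also, for functions of at most $k$ features, the $L_2$ norms under $f$, $g$ and Lebesgue measure are equivalent.

We need an inequality of Maurer \cite{Mau}, in the form of \cite[Theorem 6.19]{BLM}. Let $V\ge0$ be a bounded function of independent variables, and let $V_i$ be its infimum over the $i$th variable. If $\sum_i(V-V_i)^2\le AV$ for a number $A>0$, then
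\begin{equation}\label{eq:maurer}
\log\E e^{\mu V}\le\frac{\mu\,\E V}{1-A\mu/2}\qquad\text{for }0\le\mu<2/A.
\end{equation}

A family of crossing sets has \emph{degree at most $D$} if each block $T$ meets at most $D$ of its members. The next result is in the spirit of the entropic form of Chang's inequality \cite{IMR}. Its proof controls a function through the concentration of its squared gradient, as in second-order concentration \cite{BGS}.

\begin{prop}[Interactions of bounded degree]\label{prop:key}
Let $\gamma_0=(2\alpha-1)/8$ and $D\ge1$. Every family $\mathcal U$ of degree at most $D$ satisfies
\[
\sum_{U\in\mathcal U}\sigma_U\le CdD\big(\sqrt b\,D^{-\gamma_0}+\Phi(b)\big).
\]
\end{prop}

\begin{proof}
\emph{Reductions.} Since $|\mathcal U|\le dD$, we may discard the sets with $\sigma_U\le\Phi(b)$. Mark each block independently with probability $1/2$. A given $U$ meets exactly one marked block with probability at least $2^{-k}$. Losing a factor $2^k$, we may therefore fix a marking and assume that every $U\in\mathcal U$ meets exactly one marked block.

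Put $\psi_U=w_U/\sigma_U$ and
\[
M=\Phi(b)^{-\frac k{2\beta+k}},\qquad M'=\Phi(b)^{-\frac{k-1}{2\beta+k-1}},\qquad\theta=\log\frac M{M'}.
\]
Then $M'\ge1$, $\theta\asymp\log(e/b)$ and $bM=\Phi(b)\log(e/b)$. Write $\|\cdot\|_T$ for the $L_2(f_T)$ norm in $x_T$, the other variables being fixed. By Lemma~\ref{lem:interp}, $|\psi_U|\le CM$, and $\|\psi_U\|_T\le CM'$ whenever $U$ meets $T$. For marked $T$, let $F_T$ be the sum of the $\psi_U$ over the members meeting $T$. Set
\[
V=\sum_{T\text{ marked}}\|F_T\|_T^2.
\]
This is a function of the unmarked blocks, which are independent under $g$. Each $\psi_U$ is orthogonal to all but at most $2^{k^2}$ others, so $\E_gV\le CdD$.

\emph{$V$ is self-bounding.} For marked $T$ and unmarked $T'$, let $D_{TT'}$ count the members meeting both. Changing $x_{T'}$ moves $F_T$ by at most $CM'D_{TT'}$ in the norm $\|\cdot\|_T$. Consequently,
\[
0\le V-V_{T'}\le CM'\sum_{T\text{ marked}}D_{TT'}\|F_T\|_T.
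\]
The matrix $(D_{TT'})$ has row and column sums at most $kD$, hence operator norm at most $kD$. Thus $\sum_{T'}(V-V_{T'})^2\le AV$ with $A=C(DM')^2$.

\emph{Exponential moment.} Let $\lambda=x/(DM)$ with $x>0$, so that $|\lambda F_T|\le C_3x$ for a constant $C_3$. Under $g$ and given the unmarked blocks, the $F_T$ are independent and centred. Therefore
\[
\E_g\exp\Big(\lambda\sum_U\psi_U\Big)\le\E_ge^{\mu V},\qquad\mu=\lambda^2e^{C_3x}.
\]
If $x\le c_3\theta$ with $c_3\le1/C_3$, then $A\mu\le Cc_3^2\theta^2e^{-\theta}$. Fix $c_3$ so small that this is at most $1$. By \eqref{eq:maurer}, $\log\E_ge^{\mu V}\le C\mu dD$.

Apply the variational inequality $P\zeta\le\KL fg+\log\E_ge^\zeta$ to $\zeta=\lambda\sum_U\psi_U$, and use \eqref{eq:mean}. We obtain
\begin{equation}\label{eq:opt}
\frac1{dD}\sum_U\sigma_U\le\frac{bM}x+C\,\frac{xe^{C_3x}}{DM}\qquad\text{for }0<x\le c_3\theta.
\end{equation}

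\emph{Choice of $x$.} If $D\ge b^{-2}$, take $x=c_3\theta$. The first term of \eqref{eq:opt} is at most $C\Phi(b)$. The second is at most $C\theta/(DM')\le Cb^2\log(e/b)\le C\Phi(b)$.

If $D<b^{-2}$, take $x=c\min\{1,M\sqrt{bD}\}$ with $c$ small. Then \eqref{eq:opt} is at most $C(\sqrt{b/D}+bM)$. Since $\frac12+2\gamma_0<\alpha$, we have $bM\le Cb^{1/2+2\gamma_0}\le C\sqrt b\,D^{-\gamma_0}$. As $\gamma_0<1/2$, the proof is complete.
\end{proof}

\subsection{The sharp bound}

\begin{prop}[Selection, marginals bounded below]\label{prop:sharp}
With probability at least $1-5e^{-t}$, for all $\Pa\in\Pdk$,
\[
(P_n-P)\sum_{S\in\Pa}u_S\le Cd\Big(\sqrt{\frac{bt}n}+\Phi(b)\sqrt{\frac{\log d}n}+\tau\Big).
\]
\end{prop}

\begin{proof}
\emph{Linearization.} Let $\tilde u_S=u_S-(R_S-1)$. The densities $f_S$ and $g_S$ lie between positive constants. So $|\tilde u_S|\le C(R_S-1)^2\le C$ and $\|R_S-1\|_2^2\le CH^2(f_S,g_S)\le CPu_S$. By Lemma~\ref{lem:interp},
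\[
\|\tilde u_S\|_2\le C\|R_S-1\|_\infty\|R_S-1\|_2\le C(Pu_S)^{\alpha'},\qquad\alpha'=\frac12+\frac\beta{2\beta+k}\in(\alpha,1).
\]
Apply Bernstein's inequality to every $\tilde u_S$, then use concavity and \eqref{eq:I}. With probability at least $1-2e^{-t}$, for all $\Pa$,
\[
\sum_{S\in\Pa}|(P_n-P)\tilde u_S|\le Cd(b^{\alpha'}\sqrt\tau+\tau).
\]
This is within the claimed bound, because $b^{\alpha'}\le C\Phi(b)$ and $\Phi(b)\le\sqrt b$. By \eqref{eq:hoef}, it remains to bound $\sum_{U\in\mathcal U(\Pa)}|(P_n-P)w_U|$. Here $\mathcal U(\Pa)$ consists of the crossing sets $U\sqsubseteq S$ with $S\in\Pa$. This family has degree at most $k2^k$.

\emph{Ranking the interactions.} Say that two crossing sets \emph{conflict} if they meet a common block. Go through all crossing sets in order of decreasing $\sigma_U$. Give each one as its \emph{rank} $j(U)$ the least positive integer not used by an earlier conflicting set. The ranks are deterministic and at most $d^k$, and the sets of a given rank form a family of degree at most $1$.

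Let $j(U)\ge D$. For every $i\le D$, the set $U$ conflicts with a set $U'$ of rank $i$, possibly $U$ itself, such that $\sigma_{U'}\ge\sigma_U$. Any $U'$ conflicts with at most $k^22^k$ members of $\mathcal U(\Pa)$. Proposition~\ref{prop:key} thus gives, for all $\Pa$ and all integers $D\ge1$,
\begin{equation}\label{eq:rank}
\sum_{U\in\mathcal U(\Pa),\ j(U)\ge D}\sigma_U\le\frac{k^22^k}D\sum_{j(U')\le D}\sigma_{U'}\le Cd\big(\sqrt b\,D^{-\gamma_0}+\Phi(b)\big).
\end{equation}
Multiply by $\sqrt{\log D}-\sqrt{\log(D-1)}$ and sum over $2\le D\le d^k$. These weights are at most $C/D$ and add up to $\sqrt{k\log d}$. Hence
\begin{equation}\label{eq:rank2}
\sum_{U\in\mathcal U(\Pa)}\sigma_U\sqrt{\log j(U)}\le Cd\big(\sqrt b+\Phi(b)\sqrt{\log d}\big).
\end{equation}

\emph{Deviations.} By Bernstein's inequality, there are random variables $E_U\ge0$ with $\mathbb P(E_U>x)\le2e^{-x}$ and
\[
|(P_n-P)w_U|\le C\big(\sigma_U\sqrt{E_U/n}+E_U/n\big).
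\]
Let $E_U'=(E_U-t-2\log j(U))_+$, so that $\E\sqrt{E_U'}\le2e^{-t}j(U)^{-2}$. By Proposition~\ref{prop:key} with $D=1$, the $\sigma_U$ of any one rank sum to at most $Cd\sqrt b$. Markov's inequality and a union bound give, with probability at least $1-3e^{-t}$,
\[
\sum_{U\text{ crossing}}\sigma_U\sqrt{E_U'}\le Cd\sqrt b,\qquad\max_UE_U\le t+k\log d.
\]
Conclude with $\sqrt{E_U}\le\sqrt t+\sqrt{2\log j(U)}+\sqrt{E_U'}$, using \eqref{eq:rank} for $D=1$, \eqref{eq:rank2} and $|\mathcal U(\Pa)|\le2^kd$.
\end{proof}

\section{LOWER BOUNDS}\label{sec:low}

Let $d\ge2k$, and define
\[
\mathcal R(a,b)=\inf_{\hat f\text{ structured}}\ \sup_{f\in\mathcal F(a,b)}\E\,\Ex(\hat f).
\]
Fix a $C^\infty$ density $\varphi$ on $\mathbb R$ with compact support in $(0,1)$. All marginals of order at most $k$ in the constructions below have H\"older norm bounded in terms of $k$ and $\beta$ only. We call this bound $L_0(k,\beta)$ and assume $L\ge L_0(k,\beta)$.

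\subsection{Estimating the blocks}

\begin{prop}\label{prop:low1}
For every $a\in[0,1)$, we have $\mathcal R(a,0)\ge cdr_n$.
\end{prop}

\begin{proof}
We use Assouad's method \cite{Tsy}. Let $\nu=1$ if $a>0$, and $\nu(x)=2\varphi(2x)$ if $a=0$. Cut $[1/2,1]^k$ into cubes of side $h=1/(4j)$, with $j$ an integer, and arrange them in $K\asymp h^{-k}$ pairs. Let $\varphi_{i,0},\varphi_{i,1}$ be the translates of $\varphi^{\otimes k}(\cdot/h)$ to the cubes of pair $i$. For $\theta\in\{0,1\}^K$ and a small constant $c_0$, set
\[
p_\theta=(1-c_0Kh^{\beta+k})\,\nu^{\otimes k}+c_0h^\beta\sum_i\varphi_{i,\theta_i}.
\]
Changing one bit produces a squared Hellinger distance $\delta$. It has order $h^{2\beta+k}$ if $a>0$ and order $h^{\beta+k}$ if $a=0$. Choose $j$ so that $c/n\le\delta\le1/(8n)$. Then $K\delta\asymp r_n$.

The laws of two neighbouring samples are within total variation $\sqrt{2n\delta}\le1/2$. Under the uniform prior, any guess of $\theta_i$ is therefore wrong with probability at least $1/4$. Given an estimator, guess $\theta_i$ by minimum Hellinger distance on pair $i$. Each error contributes at least $\delta/4$ to $H^2$. So the Bayes risk for the Kullback-Leibler loss is at least $K\delta/16$.

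Now take $\lfloor d/k\rfloor$ independent blocks with independent parameters, and make the remaining features independent and uniform. These densities lie in $\mathcal F(a,0)$. The Bayes estimator is the posterior mean density, which factorizes over the blocks. Hence the Bayes risks add.
\end{proof}

\subsection{Hiding a partition}

Let $\mu,\nu$ be bounded densities on $[0,1]$, and let $\omega$ satisfy $\int\omega=0$. Let $w\in(0,1]$ and $\epsilon>0$, with $\epsilon|\omega^{\otimes k}|\le\frac12\mu^{\otimes k}$. Given an integer $2\le m\le d/k$, form $G=\lfloor d/(mk)\rfloor$ groups of $mk$ features.

Split each group into $m$ singletons and $m$ sets of size $k-1$. Match the former with the latter by a uniform random bijection, independently across groups. This yields a random family $\mathcal M$ of $Gm\ge d/(2k)$ disjoint sets of size $k$. Given $\mathcal M$, the groups are independent, the unused features are independent and uniform, and a group has density
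\begin{equation}\label{eq:plant}
(1-w)\,\nu^{\otimes mk}+w\prod_{\substack{U\in\mathcal M\\ U\text{ in the group}}}\big(\mu^{\otimes k}+\epsilon\,\omega^{\otimes k}\big)(x_U).
\end{equation}
Put $F_j=(1-w)\nu^{\otimes j}+w\mu^{\otimes j}$, $F'=F_k+w\epsilon\,\omega^{\otimes k}$, and
\begin{equation}\label{eq:gain}
\gamma=\int F'\log F'-\int F_k\log F_k=\KL{F'}{F_k}+w\epsilon\int\omega^{\otimes k}\log F_k.
\end{equation}

\begin{lem}[Hidden partition]\label{lem:plant}
Suppose that $\gamma\ge0$ and $2nw\epsilon^2(\int\omega^2/\mu)^k\le\frac18\log m$. Then every structured estimator has excess risk at least $\gamma d/(16k)$ on average over $\mathcal M$.
\end{lem}

\begin{proof}
A set $S$ of at most $k$ features in one group has marginal $F'$ if $S\in\mathcal M$, and $F_{|S|}$ otherwise. Let $e_j=\int F_j\log F_j$, with $e_0=0$. The density $F_k$ is exchangeable and conditioning reduces entropy, so $e_j-e_{j-1}$ is nondecreasing. This gives Han's inequality $e_j\le je_k/k$. Consequently, for $\Pa\in\Pdk$,
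\[
P\log f_\Pa\le Gm\,e_k+\gamma|\Pa\cap\mathcal M|.
\]
Completing $\mathcal M$ by singletons achieves $Gm(e_k+\gamma)$. By \eqref{eq:proj}, an estimator with partition $\tilde\Pa$ has excess loss at least $\gamma(Gm-|\tilde\Pa\cap\mathcal M|)$.

Compare \eqref{eq:plant} with the density obtained for $\epsilon=0$. By convexity and $\mathrm{KL}\le\chi^2$, the mutual information between $\mathcal M$ and the data is at most
\[
2nGm\,w\epsilon^2\Big(\int\frac{\omega^2}\mu\Big)^k\le\frac18Gm\log m.
\]
In each group, a fixed partition $\Pa$ contains at most $m$ sets that could belong to $\mathcal M$. Any $j$ of them all do so with probability $(m-j)!/m!$. Hence
\[
\E\,m^{|\Pa\cap\mathcal M|}\le\Big(\sum_{j=0}^m\binom mj(m-1)^j\frac{(m-j)!}{m!}\Big)^G\le e^{G(m-1)}.
\]
Apply the variational inequality to the joint law of $(\tilde\Pa,\mathcal M)$, against the product of its marginals. As $(m-1)/\log m\le3m/4$,
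\[
\E|\tilde\Pa\cap\mathcal M|\le\frac{Gm}8+\frac{G(m-1)}{\log m}\le\frac78Gm.\qedhere
\]
\end{proof}

\begin{prop}[Marginals bounded below]\label{prop:low2}
If $a>0$ and $\log d\le n$, then
\[
\mathcal R(a,b)\ge cd\Big(\frac{\log d}n+\sqrt{\frac bn}+\Phi(b)\sqrt{\frac{\log d}n}\Big).
\]
\end{prop}

\begin{proof}
For $h\le1/2$, take
\[
\mu=1,\qquad\nu(x)=\frac1h\varphi\Big(\frac xh\Big),\qquad\omega(x)=\varphi\Big(\frac xh\Big)-\varphi\Big(\frac xh-1\Big),
\]
together with $w=1-r$ and $\epsilon=c_0\sqrt{\log m/(nh^k)}$. Assume
\begin{equation}\label{eq:adm}
0\le r\le c_0h^{\beta+k},\qquad\log m\le n(2h)^{2\beta+k}.
\end{equation}
Then $\epsilon\le Cc_0h^\beta$. If $c_0$ is small, the marginals lie in $\mathcal H(\beta,L_0)$ and are at least $a$, and the conditions on $\epsilon$ hold. Since $F'$ and $F_k$ are bounded, $\KL{F'}{F_k}\ge c\epsilon^2h^k$. Since $\int\omega=0$ and $r\nu^{\otimes k}\le C$,
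\[
\int\omega^{\otimes k}\log F_k=h^k\int\nu^{\otimes k}\log\Big(1+\frac r{1-r}\nu^{\otimes k}\Big)\ge cr.
\]
Thus $\gamma\ge c(\epsilon^2h^k+\epsilon r)$. We bound the bias by comparing \eqref{eq:plant} with the product in its second term, and apply Lemma~\ref{lem:plant} three times. The last two are needed only if $b>0$.
\begin{enumerate}
\item Take $m=\lfloor d/k\rfloor$, $h=1/2$ and $r=0$. The bias is zero. As $\log m\asymp\log d$, we get $\gamma\ge c\log d/n$.
\item Take $m=2$, $h=1/2$ and $r=c\sqrt b$. By $\mathrm{KL}\le\chi^2$, each group contributes at most $Cr^2$ to the bias, which is at most $bd$ for small $c$. Here $\gamma\ge c\sqrt{b/n}$. (Independent small instances are also used in \cite{BGPV}.)
\item Take $m=\lfloor d/k\rfloor$, $h=\frac12(b/\log(e/b))^{1/(\beta+k)}$ and $r=ch^{\beta+k}$. Then $(2h)^{2\beta+k}=\Phi(b)^2$. If \eqref{eq:adm} fails, $\Phi(b)\sqrt{\log d/n}\le\log d/n$ and case 1 suffices. Otherwise, convexity bounds the bias by $Crd\log(e/h)$, which is at most $bd$ for small $c$. Here $\gamma\ge c\epsilon r\ge c\,\Phi(b)\sqrt{\log d/n}$.\qedhere
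\end{enumerate}
\end{proof}

\begin{prop}[Vanishing marginals]\label{prop:low3}
If $a=0$ and $\log d\le nr_n/\log(en)$, then $\mathcal R(0,b)\ge cd\sqrt{b\log(e/b)\log d/n}$.
\end{prop}

\begin{proof}
Let $b>0$, $\nu(x)=2\varphi(2x)$ and $\nu'(x)=2\varphi(2x-1)$. Put $\mu=(\nu+\nu')/2$ and $\omega=(\nu-\nu')/2$, so that $|\omega|=\mu$. Take $m=\lfloor d/k\rfloor$ and $w=c_0b/\log(e/b)$, with $c_0$ small. The claimed bound has order $d\log(1/w)\sqrt{w\log d/n}$.

If $w<\log d/n$, this is at most $Cd\log(en)\log d/n\le Cdr_n$, and Proposition~\ref{prop:low1} suffices. Otherwise, $\epsilon=\frac14\sqrt{\log m/(nw)}$ meets the conditions of Lemma~\ref{lem:plant}. We have
\[
F_k=w\mu^{\otimes k}\Big(1+2^k\frac{1-w}w\one_{[0,1/2]^k}\Big).
\]
The logarithm of $w\mu^{\otimes k}$ is a sum of univariate functions. As $k\ge2$, its integral against $\omega^{\otimes k}$ is zero. So \eqref{eq:gain} gives $\gamma\ge2^{-k}w\epsilon\log(1/w)$, which has the required order.

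Finally, the sets of $\mathcal M$ are independent given the mixture label in \eqref{eq:plant}. The bias is thus at most the sum of their mutual informations with this label. Each is bounded by the entropy of the label, so the bias is at most $mw\log(e/w)\le bd$.
\end{proof}

\section{THEOREMS}\label{sec:thm}

Recall that $\Lambda=\log(en)$ for the floor $\eta=1/n$, and that $\Lambda$ is a constant for the floor $\eta=a>0$.

\begin{thm}[Final bound]\label{thm:upper}
Let $0<\beta\le s_0+1$, $a\in[0,1)$, $b\in[0,1]$ and $f\in\mathcal F(a,b)$. For every $t\ge1$, with probability at least $1-e^{-t}$, the output of ISDE satisfies
\[
\Ex(\hat f_\Ph)\le Cd\left(n^{-\frac{2\beta}{2\beta+k}}+\Lambda\frac{\log d+t}n+\sqrt{\frac{bt}n}+\Phi(b)\sqrt{\frac{\log d}n}\right)\qquad\text{if }a>0,
\]
and
\[
\Ex(\hat f_\Ph)\le Cd\left(n^{-\frac\beta{\beta+k}}+\Lambda\frac{\log d+t}n+\sqrt{\frac{b\log(e/b)(\log d+t)}n}\right)\qquad\text{if }a=0.
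\]
\end{thm}

\begin{proof}
The classes increase with $b$, and at $b=1/n$ the terms containing $b$ are at most $C\Lambda\tau$. We may therefore assume $b\ge1/n$, so that $\kappa(b)\le\Lambda$. Insert Proposition~\ref{prop:UC} and \eqref{eq:v} in Proposition~\ref{prop:red}, and move $\frac12\Ex(f_\Ph)$ to the left side. Bound the remaining sum by Proposition~\ref{prop:sharp} if $a>0$ and $b\le1/2$. Otherwise use \eqref{eq:u}, noting that $\Phi(b)\asymp1$ for $b>1/2$. The failure probability is at most $10e^{-t}$. Replacing $t$ by $t+\log10$ only changes $C$.
\end{proof}

For comparison with \eqref{eq:old}, take $\eta=a>0$, $b=1$ and $t=\log(en)$. When $\log d\le n$, the bound becomes
\[
Cd\big(n^{-2\beta/(2\beta+k)}+\sqrt{\log(dn)/n}\big).
\]
If $f$ factorizes over a partition in $\Pdk$, the second term improves to $\log(dn)/n$.

\begin{thm}[Minimax rates]\label{thm:minimax}
Let $\beta>0$, $L\ge L_0(k,\beta)$, $d\ge2k$ and $b\in[0,1]$.
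\begin{enumerate}
\item If $0<a<1$ and $\log d\le n$, then $\mathcal R(a,b)$ has the order \eqref{eq:rate1}. ISDE with $\eta=a$ attains it.
\item If $\log d\le n^{k/(\beta+k)}/\log(en)$, then $\mathcal R(0,b)$ has the order \eqref{eq:rate2}.
\end{enumerate}
ISDE with $\eta=1/n$ uses only $k$ and $s_0$. It attains the minimax order for all $a\in[0,1)$, $b$, $L\ge L_0(k,\beta)$ and $\beta\le s_0+1$ such that $\log d\le nr_n/\log(en)$.
\end{thm}

\begin{proof}
For the upper bounds, integrate Theorem~\ref{thm:upper} in $t$. The condition $\log d\le nr_n/\log(en)$ gives $\Lambda\log d/n\le r_n$ when $\eta=1/n$. The lower bounds are Propositions~\ref{prop:low1}, \ref{prop:low2} and \ref{prop:low3}, together with $\mathcal R(a,b)\ge\mathcal R(a,0)$.
\end{proof}

Step 3 of ISDE is solved in \cite{P1} by integer programming. For $k\ge3$ and arbitrary scores, that problem contains exact cover by $3$-sets. It can be avoided when the bias is small. For $U\in\Sdk$, let
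\[
\Pa^{[U]}=\{U\}\cup\{S\setminus U:S\in\Pa,\ S\not\subseteq U\}.
\]
Start from the partition into singletons. Replace $\Pa$ by some $\Pa^{[U]}$ as long as this increases $\sum_{S\in\Pa}\ell_n(S)$ by more than $1/n$. Call the final partition $\check\Pa$.

\begin{thm}[Local search]\label{thm:local}
Given the scores $\ell_n(S)$, this search takes at most $Cd^{k+1}n\log(en)$ operations. If $\beta\le s_0+1$, $a\in[0,1)$ and $f\in\mathcal F(a,1)$, then for every $t\ge1$, with probability at least $1-e^{-t}$,
\[
\Ex(\hat f_{\check\Pa})\le3k^2\,\KL f{f_\Ps}+Cd(r_n+\Lambda\tau).
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:env}, $|\ell_n(S)|\le C\log(en)$. So there are at most $Cdn\log(en)$ moves. Each is found by testing at most $d^k$ sets, and each test involves at most $2k+1$ scores.

Work under \eqref{UC} with $\varepsilon=C(r_n+\Lambda\tau)$. There are at most $(kd)^k$ dependence scores $\xi$. By Lemma~\ref{lem:mgf} with $\delta=1/n$, all of them satisfy $|(P_n-P)\xi|\le\frac12P\xi+C\Lambda\tau$ with probability at least $1-2e^{-t}$.

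Fix $T\in\Ps$. For $S\in\check\Pa$ meeting $T$, put $\xi_{S,T}=\log(f_S/(f_{S\cap T}f_{S\setminus T}))$. Since $u_S=\xi_{S,T}+u_{S\setminus T}$, we have $P\xi_{S,T}\le Pu_S$. The stopping rule and \eqref{UC} give
\[
P_n\Big(v_{T,\check\Pa}-\sum_{S\text{ meets }T}\xi_{S,T}\Big)=P_n\log\frac{f_{\check\Pa^{[T]}}}{f_{\check\Pa}}\le\frac1n+(2k+1)\varepsilon.
\]
Hence $Pv_{T,\check\Pa}\le3\sum_{S\text{ meets }T}Pu_S+C\varepsilon$. Sum over $T$, noting that each $S$ meets at most $k$ blocks. Lemma~\ref{lem:dec} then gives
\[
\Ex(f_{\check\Pa})\le\sum_TPv_{T,\check\Pa}\le3k^2\,\KL f{f_\Ps}+Cd\varepsilon.
\]
Conclude by \eqref{eq:proj}, after replacing $t$ by $t+\log5$.
\end{proof}

In the settings of Theorem~\ref{thm:minimax}, the local search is therefore minimax optimal whenever $b\le C(r_n+\log d/n)$. This includes every density that factorizes.

\section{CONCLUSION}

With suitable marginal estimators, ISDE is minimax optimal among the procedures that return an independence structure. This holds for every smoothness and every level of bias, whether or not the marginals are bounded below. The lower bound on the marginals affects both parts of the risk: it changes the nonparametric exponent, and it changes how the cost of selection depends on the bias.

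Some questions remain open. We have not tracked the dependence of the constants on $k$. For vanishing marginals and $\log d>n^{k/(\beta+k)}/\log(en)$, Theorem~\ref{thm:upper} still holds, but we do not claim that it is sharp. We also do not know the smallest factor on the bias that a polynomial-time structured estimator can achieve.

\begin{thebibliography}{99}

\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74, 2008.

\bibitem{BGPV} A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. \emph{STOC}, 2021. arXiv:2011.04144.

\bibitem{BM} L. Birg\'e and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4, 1998.

\bibitem{BGS} S. G. Bobkov, F. G\"otze and H. Sambale. Higher order concentration of measure. arXiv:1709.06838, 2017.

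\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{Cat} O. Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.

\bibitem{CLMQZ} S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

\bibitem{DP} C. Daskalakis and Q. Pan. Sample-optimal and efficient learning of tree Ising models. \emph{STOC}, 2021.

\bibitem{IMR} R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. \emph{SIAM Journal on Discrete Mathematics}, 28, 2014.

\bibitem{Lep} O. Lepski. Multivariate density estimation under sup-norm loss: oracle approach, adaptation and independence structure. \emph{Annals of Statistics}, 41, 2013.

\bibitem{Liu} H. Liu, M. Xu, H. Gu, A. Gupta, J. Lafferty and L. Wasserman. Forest density estimation. \emph{Journal of Machine Learning Research}, 12, 2011.

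\bibitem{Mau} A. Maurer. Concentration inequalities for functions of independent variables. \emph{Random Structures \& Algorithms}, 29, 2006.

\bibitem{P1} L. Pujol. ISDE: Independence Structure Density Estimation. arXiv:2203.09783, 2022.

\bibitem{P2} L. Pujol. Nonparametric estimation of a multivariate density under Kullback-Leibler loss with ISDE. arXiv:2205.03199, 2022.

\bibitem{Reb} G. Rebelles. $L_p$ adaptive estimation of an anisotropic density under independence hypothesis. \emph{Electronic Journal of Statistics}, 9, 2015.

\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vdG} S. van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem{Yang} Y. Yang. Mixing strategies for density estimation. \emph{Annals of Statistics}, 28, 2000.

\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.

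\end{thebibliography}

\end{document}
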